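# False Networks That Satisfy Every Network-Power Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-adaptive instrumental variables (NIV) evaluate a candidate decay rate using powers of the network that this rate generates. We ask how much of the evidence against a false rate these powers capture. An exact formula, valid in every geometry, shows that they keep the information in the movement of eigenvalues and lose the information in the rotation of eigenvectors. For independent dyadic distances with growing degree, and for the Gaussian kernel on many binary characteristics, the captured share of the evidence tends to zero. Every false decay rate then asymptotically satisfies all the moments, with any number of powers, at explicit false coefficients. With independent distances, bounded row sums, and Gaussian data, NIV-GMM on a grid is consistent if and only if the mean degree is $o(n^{1/3})$. Two instruments built at different fixed rates remain consistent up to degree $o(n)$.

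## 1 Introduction

Powers of the weighting matrix are the standard source of instruments in spatial autoregressive (SAR) models (Kelejian and Prucha, 1998; Bramoullé, Djebbari, and Fortin, 2009). When the network is known, sufficiently many powers approximate the best instrument (Kelejian, Prucha, and Yuzefovich, 2004). Niu and Xu (2026) extend the construction to a network $G(\theta)$ with an unknown decay rate. Their identification rests on a global separation condition, under which no choice of coefficients can reconcile a false network with the moments formed from its own powers. They verify it when the candidate networks share eigenvectors, and they show that the false roots form a null set under an analytic nondegeneracy condition.

Shared eigenvectors require a highly structured geometry. Distances between firms or individuals are often computed from many characteristics and have little such structure. The question is then whether a false network can be exposed by its own powers.

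Two strands of the literature are related. The first estimates decay parameters by likelihood methods (Benjanuvatra and Burridge, 2015; Tan, Kesina, and Elhorst, 2025). The second shows that network powers can be weak instruments for the coefficients of a known network (Wang and Jadbabaie, 2025; Canen and Chadha, 2026). The failure studied here concerns the network itself. It occurs even when the powers are strong instruments for the coefficients and other valid instruments estimate the decay rate at rate $\sqrt n$.

This paper first computes the local information in all network powers. The formula turns the cross-ratio idea of Niu and Xu into a necessary and sufficient rank condition that needs no common eigenvectors. We then give a class of geometries in which every false decay rate is an asymptotic root of all the NIV moments. For independent distances, we find the exact order of the degree at which NIV-GMM breaks down, and we construct an estimator that works beyond it.

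The mechanism is subordination in free probability (Voiculescu, 1993; Biane, 1998): the projection of a resolvent on the functions of a free summand is again a resolvent. Here it makes the true social multiplier, seen through a false network, look like a social multiplier of that network. Subordination itself is known. Its consequences for identification and estimation appear to be new.

Section 2 describes the model, and Section 3 gives the information formula. Section 4 studies identification, Section 5 studies estimation, and Section 6 concludes. The appendices contain all proofs.

## 2 Model Setup

Consider the model of Niu and Xu with one group of $n$ units and one covariate:
$$
y=\rho_0G_0y+\beta_{10}x+\beta_{20}G_0x+\alpha_0\mathbf 1+\varepsilon,\qquad G_0=G(\theta_0).
$$
We omit their disturbance spillover, which does not enter the population moments. The matrix $G(\theta)$ has zero diagonal and off-diagonal entries $a_n(\theta)e^{-\theta d_{ij}}$, where $\theta$ lies in a compact interval $\Theta\subset(0,\infty)$. The smooth factor $a_n(\theta)>0$ is only a normalization, because the candidate coefficients are unrestricted.

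Let $\mathcal G$ be the sigma-field of the observed distances, and let $z$ be the candidate instrument. Define
$$
J=I-n^{-1}\mathbf 1\mathbf 1^\top,\qquad S=(I-\rho_0G_0)^{-1},\qquad H=G_0S,\qquad c_0=\beta_{20}+\rho_0\beta_{10}.
$$
We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A matrix is *bounded* if its operator norm is $O_p(1)$. "With high probability" means with probability tending to one.

**Assumption 1 (Valid and relevant instrument).** Given $\mathcal G$, the triples $(z_i,x_i,\varepsilon_i)$ are independent, have uniformly bounded fourth central moments, and satisfy
$$
\operatorname{Var}(z_i\mid\mathcal G)=1,\qquad \operatorname{Cov}(z_i,x_i\mid\mathcal G)=\pi,\qquad \operatorname{Cov}(z_i,\varepsilon_i\mid\mathcal G)=0
$$
for a constant $\pi\ne0$. The true coefficients may depend on $n$. They are bounded, and $c_0\neq0$.

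The covariate and the network may both be endogenous. To favor NIV, we use the oracle moments of Niu and Xu, in which the conditional means are known. From now on, $z,x,\varepsilon,y$ denote deviations from their means given $\mathcal G$, so that $y=(\beta_{10}I+c_0H)x+S\varepsilon$.

At a candidate $(\rho,\beta_1,\beta_2,\theta)$, write $G=G(\theta)$. The within residual is
$$
u=J\{(I-\rho G)y-\beta_1x-\beta_2Gx\}=c_0JDx+J(I-\rho G)S\varepsilon, \tag{1}
$$
where
$$
D=(I-\rho G)H-aI-bG,\qquad a=\frac{\beta_1-\beta_{10}}{c_0},\qquad b=\frac{\beta_2+\rho\beta_{10}}{c_0}.
$$
Every $\mathcal G$-measurable matrix $A$ gives a valid instrument $Az$, with
$$
\mathbb E[(Az)^\top u\mid\mathcal G]=\pi c_0\langle A,JD\rangle,\qquad \mathbb E[\|Az\|^2\mid\mathcal G]=\|A\|_F^2. \tag{2}
$$

## 3 Information in the Network Powers

NIV with highest power $q$ uses the space $\mathcal A_q(\theta)=\operatorname{span}\{JG^h:0\le h\le q\}$. Let $\Pi_q$ be the orthogonal projection onto it, where $q=\infty$ means that all powers are used. With the two-stage least squares weight, $n$ times the profiled NIV-GMM criterion is
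$$
\hat Q_q(\theta)=\min_{\rho,\beta_1,\beta_2}\ \max_{A\in\mathcal A_q(\theta),\ \|A\|_F=1}\{(Az)^\top u\}^2 .
$$
Define
$$
\Lambda_q(\theta)=\min_{\rho,a,b}\|\Pi_qJD\|_F^2,\qquad \Lambda_{\rm all}(\theta)=\min_{\rho,a,b}\|JD\|_F^2 .
$$
By (2), the population counterpart of $\hat Q_q$ is $\pi^2c_0^2\Lambda_q$. Given the distances, global separation says that $\Lambda_q(\theta)>0$ for $\theta\ne\theta_0$. The benchmark $\Lambda_{\rm all}$ is the separation obtained when every instrument $Az$ is allowed.

The local versions are
$$
\mathcal I_q=\min_{\deg p\le2}\|\Pi_qJ\{\dot G-p(G_0)\}S\|_F^2,\qquad
\mathcal I_{\rm all}=\min_{\deg p\le2}\|J\{\dot G-p(G_0)\}S\|_F^2,
$$
where $\dot G=\partial_\theta G(\theta_0)$ and $p$ is a polynomial. Indeed, at the truth $\partial_\theta D=-\dot GS$, and the coefficient derivatives span $\{S,G_0S,G_0^2S\}$. With homoskedastic disturbances independent of $z$, $\mathcal I_q$ is proportional to the profiled GMM information for $\theta$.

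Let $G_0=\sum_j\lambda_jP_j$ be the spectral decomposition with distinct eigenvalues. Put $n_j=\operatorname{tr}(JP_j)$ and $g_j=\operatorname{tr}(P_jJ\dot G)/n_j$, with $g_j=0$ if $n_j=0$.

**Proposition 3.1 (Eigenvalue and eigenvector information).** *For any distances such that $S$ exists,*
$$
\mathcal I_\infty=\min_{\deg p\le2}\sum_jn_j\Big\{\frac{g_j-p(\lambda_j)}{1-\rho_0\lambda_j}\Big\}^2,\qquad
\mathcal I_{\rm all}-\mathcal I_\infty=\sum_j\frac{\|J(\dot G-g_jI)P_j\|_F^2}{(1-\rho_0\lambda_j)^2}.
$$
*Moreover, $\mathcal I_\infty>0$ if and only if the cross-ratio of some four numbers $\lambda_j+\epsilon g_j$ with $n_j>0$ has a nonzero derivative at $\epsilon=0$.*

The proof is in Appendix A. For a simple eigenvalue whose unit eigenvector $e_j$ sums to zero, $g_j=\dot\lambda_j$ and $(\dot G-g_jI)e_j=(\lambda_jI-G_0)\dot e_j$. The first formula therefore measures the movement of eigenvalues, and the second measures the rotation of eigenvectors. This suggests that NIV will fail when the shape of the spectrum does not depend on $\theta$.

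## 4 Identification

### 4.1 Diffuse geometries

**Assumption 2 (Diffuse geometry).** There are a constant $M$ and symmetric $\mathcal G$-measurable matrices $W(\theta)$ with the following properties.

(i) For each $\theta$, $G(\theta)-W(\theta)$ has rank $o(n)$, and $\|W(\theta)\|\le M$ with high probability.

(ii) For all $\theta_1,\dots,\theta_k$,
$$
n^{-1}\operatorname{tr}\{W(\theta_1)\cdots W(\theta_k)\}\to_p\sum_{\mathcal P}\prod_{\{i,j\}\in\mathcal P}r(\theta_i,\theta_j),
$$
where $\mathcal P$ ranges over the noncrossing pairings of $\{1,\dots,k\}$. Here $r(\theta,\theta)=1$, and $0<r(\theta,\theta')<1$ for $\theta\ne\theta'$.

(iii) The coefficient $\rho_0$ converges, and $M|\lim\rho_0|<1$. The matrices $S$ and $JG(\theta)S$ are bounded for each $\theta$.

Part (ii) is the joint form of Wigner's semicircle law. We verify the assumption in two designs.

**Design A (Independent distances).** Let $F$ be a continuous distribution function with bounded support in $\mathbb R_+$. Independently across pairs, $d_{ij}$ is drawn from $F$ with probability $\Delta/n$ and is infinite otherwise. The mean degree $\Delta$ satisfies $n^{\epsilon}\le\Delta\le n$ for some $\epsilon>0$, and $\Delta/n$ converges. We normalize $\operatorname{Var}G_{12}(\theta)=1/n$, so that $\bar\lambda(\theta)=n\,\mathbb EG_{12}(\theta)$ has order $\sqrt\Delta$. The coefficient $\rho_0$ converges and lies in the stable range
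$$
\lim\rho_0>-1/2,\qquad \limsup\rho_0\bar\lambda(\theta_0)<1.
$$

**Design B (Many binary characteristics).** The vectors $\xi_i$ are independent and uniform on $\{-1,1\}^m$, and $d_{ij}=\|\xi_i-\xi_j\|^2/(2\sqrt m)$. Here $n\asymp m^\gamma$ for a noninteger $\gamma>0$. The coefficient $\rho_0\in(-1/M,0)$ is fixed. Appendix B gives the normalization and the constant $M$, which depends only on $\Theta$ and $\gamma$.

Design B is the baseline Gaussian kernel of Niu and Xu. The number of characteristics may be an arbitrarily small power of $n$.

**Proposition 4.1 (Two diffuse designs).** *Designs A and B satisfy Assumption 2.*

The proof is in Appendix B. For a single kernel matrix, related spectral limits are due to Cheng and Singer (2013) and Dubova, Lu, McKenna, and Yau (2023). Related norm bounds are due to Fan and Montanari (2019) and Kogan, Nandy, and Huang (2024). We give a direct argument because we need several exponential kernels jointly.

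### 4.2 Asymptotic failure of global separation

Define $t\in(-1,1)$ by $\rho_0=t/(1+t^2)$. For a candidate $\theta$, let
$$
r=r(\theta,\theta_0),\qquad s=rt,\qquad \kappa=\frac{1+t^2}{1+s^2}.
$$
Consider the coefficients
$$
\rho_*=\kappa r\rho_0,\qquad \beta_{2*}=\kappa r\beta_{20},\qquad \beta_{1*}=\beta_{10}+\kappa t(1-r^2)c_0. \tag{3}
$$
Let $u_*$ be their residual. Substitution in (1) gives
$$
D_*=(G_0-\kappa rG)S-\kappa t(1-r^2)I.
$$

**Theorem 4.2 (Every false decay rate is an asymptotic root).** *Suppose Assumptions 1 and 2 hold, and fix any $\theta\ne\theta_0$.*

(i) *At the coefficients (3), $\|\Pi_\infty JD_*\|_F^2=o_p(n)$. Hence $\sup_q\Lambda_q(\theta)=o_p(n)$, and $\hat Q_q(\theta)=o_p(n)$ whenever $q=o(n)$.*

(ii) *There is $c>0$ such that $\Lambda_{\rm all}(\theta)\ge cn$ with high probability.*

The proof is in Appendix A. The false model differs from the true one by order $n$, but all its network powers together capture a vanishing share of the difference. Separation may hold at each finite $n$, so there is no conflict with the theorems of Niu and Xu. In the limit, however, the false roots fill $\Theta\setminus\{\theta_0\}$.

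Additional covariates do not help when their first-stage covariance is the same for all units. The value $\rho_*$ does not depend on $(\beta_{10},\beta_{20})$, so (3) applies to every covariate at once.

## 5 Estimation

### 5.1 A sharp degree threshold for NIV-GMM

In Design A we can determine the order of the separation that remains. Let $k_\theta(d)=e^{-\theta d}/(\int e^{-2\theta d}\,dF)^{1/2}$, and define
$$
\nu_n=\frac{|c_0|\sqrt n}{\Delta},\qquad
\chi(\theta)=\int k_\theta^3k_{\theta_0}\,dF-\int k_\theta k_{\theta_0}\,dF\int k_\theta^4\,dF .
$$
The number $\chi(\theta)$ is the covariance of $k_\theta^2$ and $k_{\theta_0}/k_\theta$ under the probability measure $k_\theta^2\,dF$. Both functions are strictly monotone when $\theta\ne\theta_0$, so $\chi(\theta)\ne0$.

We say that the disturbance *has a Gaussian component* if $\varepsilon=\varepsilon'+\eta$, where $\eta\sim N(0,\sigma^2I)$ is independent of $(\mathcal G,z,x,\varepsilon')$ and $\sigma>0$ is fixed. This covers triples with a common nonsingular Gaussian law.

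**Theorem 5.1 (Degree threshold).** *Suppose Assumption 1 holds in Design A and $|c_0|\sqrt n\to\infty$. Fix $q\ge4$ and $\theta\neq\theta_0$. Then $\hat Q_q(\theta_0)=O_p(1)$ and $\hat Q_q(\theta)=O_p(1+\nu_n^2)$. Moreover:*

(i) *If $\nu_n\to\infty$, then $\hat Q_q(\theta)\ge\pi^2\nu_n^2\{\chi(\theta)^2-o_p(1)\}$.*

(ii) *If $\nu_n$ is bounded and the disturbance has a Gaussian component, then*
$$
\liminf_n\Pr\{\hat Q_q(\theta)<\hat Q_q(\theta_0)\}>0.
$$

*Consequently, with a Gaussian component, the minimizer of $\hat Q_q$ over a fixed finite grid containing $\theta_0$ and another point is consistent if and only if $\nu_n\to\infty$.*

The proof is in Appendix A. For fixed $c_0$, the threshold is $\Delta\asymp n^{1/2}$. Under the usual convention, the coefficients are fixed after the weights are scaled to have mean row sum one. Then $|c_0|\asymp\Delta^{-1/2}$ in our units, and the threshold is $\Delta\asymp n^{1/3}$. At or above it, NIV-GMM cannot consistently choose between even two decay rates.

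### 5.2 Instruments at two decay rates

The remedy is to use two networks at once. Lewbel, Qu, and Tang (2025) use a second network measure as a source of instruments under link misclassification. Here the second network needs no further data, since instruments at every decay rate are valid, as Niu and Xu show.

Fix $\theta_1<\theta_2$ in $\Theta$ and compute
$$
\hat\gamma_j=n^{-1}z^\top W(\theta_j)Jy\quad(j=1,2),\qquad \hat\gamma_3=n^{-1}z^\top\{W(\theta_1)^2-I\}Jy .
$$
In Design A, $JW(\theta_j)z$ is simply $JG(\theta_j)z$. In Design B, $W(\theta_j)$ is an explicit function of the distances.

Treat the law of the distances as known. Let $r_n(\theta,\theta')$ be the correlation of $W_{12}(\theta)$ and $W_{12}(\theta')$, and let $\psi_n(\theta)=r_n(\theta_2,\theta)/r_n(\theta_1,\theta)$. Define
$$
\hat\theta\in\arg\min_{\theta\in\Theta}\Big|\psi_n(\theta)-\frac{\hat\gamma_2}{\hat\gamma_1}\Big|,\qquad
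\hat t=\frac{\hat\gamma_3}{\hat\gamma_1r_n(\theta_1,\hat\theta)},\qquad \hat\rho=\frac{\hat t}{1+\hat t^2}.
$$

**Theorem 5.2 (Estimation from two rates).** *Suppose Assumption 1 holds.*

(i) *In either design, if $|c_0|$ is bounded away from zero, then $\hat\theta\to_p\theta_0$ and $\hat\rho-\rho_0\to_p0$.*

(ii) *In Design A, if $|c_0|\sqrt n\to\infty$, then*
$$
\hat\theta-\theta_0=O_p\Big(\frac1{|c_0|\sqrt n}+\frac1\Delta\Big).
$$

The proof is in Appendix A. When $\nu_n$ is bounded, the first term dominates. Thus the estimator converges at rate $|c_0|\sqrt n$ throughout the regime of Theorem 5.1(ii). Under the row-sum convention, it is consistent whenever $\Delta=o(n)$.

## 6 Conclusion

Powers of a candidate network detect a change in the decay rate through a change in the shape of the spectrum. In diffuse geometries the limiting shape is the same at every rate, and each false network asymptotically passes all of its own moment conditions. Instruments at two rates restore consistent estimation.

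The results concern one group with a homogeneous first stage. The threshold is proved for independent distances and a finite grid, and we do not derive the limit law of NIV-GMM over a continuum.

## Appendix A. Proofs

For a $\mathcal G$-measurable matrix $B$, Assumption 1 gives
$$
z^\top Bx=\pi\operatorname{tr}B+O_p(\|B\|_F),\quad z^\top Bz=\operatorname{tr}B+O_p(\|B\|_F),\quad z^\top B\varepsilon=O_p(\|B\|_F), \tag{4}
$$
because each conditional variance is at most $C\|B\|_F^2$.

**Proof of Proposition 3.1.** The matrices $JP_j$ span $\mathcal A_\infty$, are orthogonal, and have squared norms $n_j$. Hence, whenever $B=JB$,
$$
\Pi_\infty B=\sum_{n_j>0}\frac{\operatorname{tr}(P_jB)}{n_j}JP_j. \tag{5}
$$
In particular, $\Pi_\infty J\dot GS=\sum_jg_j(1-\rho_0\lambda_j)^{-1}JP_j$, while $Jp(G_0)S$ already lies in $\mathcal A_\infty$. Both formulas follow from Pythagoras' theorem.

The logarithmic derivative of $(\lambda_1-\lambda_3)(\lambda_2-\lambda_4)/\{(\lambda_1-\lambda_4)(\lambda_2-\lambda_3)\}$ in the direction $g$ equals $(\lambda_1-\lambda_2)(\lambda_3-\lambda_4)$ times the third divided difference of $g$ at these four points. All third divided differences vanish if and only if $g$ agrees with a quadratic. ∎

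**The limit model.** Fix $\theta$, and write $W=W(\theta)$ and $W_0=W(\theta_0)$. Inside limits, $\rho_0,t,s,\kappa$ stand for their limiting values. Define the Chebyshev polynomials by
$$
\sum_{h\ge0}t^hU_h(\lambda)=(1-t\lambda+t^2)^{-1}.
$$
They satisfy $\lambda U_h=U_{h+1}+U_{h-1}$ and are orthonormal for the semicircle law $\mu$ on $[-2,2]$.

We use the standard Fock space model (Nica and Speicher, 2006, Lectures 7 and 8). Let $\mathcal F$ have as orthonormal basis the finite words in two letters $\mathsf a,\mathsf b$. Let $w$ be the operator that prefixes $\mathsf a$, plus its adjoint, and define $w'$ likewise with $\mathsf b$. Put
$$
w_0=rw+\sqrt{1-r^2}\,w',\qquad \varphi(X)=\langle X\varnothing,\varnothing\rangle .
$$
Then $\varphi$ is a trace, and the moments of $(w,w_0)$ are the limits in Assumption 2(ii). By polynomial approximation, the convergence extends to products of continuous functions of $W$ and $W_0$.

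Identify $X$ with $X\varnothing$. The operator $U_h(w)$ prefixes $\mathsf a^h$ to any word that does not begin with $\mathsf a$. Likewise, $U_k(w_0)\varnothing=(r\mathsf a+\sqrt{1-r^2}\,\mathsf b)^k$. Thus
$$
\varphi\{U_h(w)U_k(w_0)\}=r^h\,\mathbb 1\{h=k\}. \tag{6}
$$
Let $\mathcal F_0$ be the closed span of the words $\mathsf a^h$. Its complement is the orthogonal sum of the spaces $\mathcal F_\omega$ spanned by $\{\mathsf a^h\omega\mathsf a^k:h,k\ge0\}$, where $\omega$ begins and ends with $\mathsf b$. Identify $\mathsf a^h\omega\mathsf a^k$ with $U_h(\lambda)U_k(\lambda')$ in $L^2(\mu\otimes\mu)$. Left and right multiplication by $w$ then act on $\mathcal F_\omega$ as multiplication by $\lambda$ and $\lambda'$.

Finally, let $\mathsf S=(1-\rho_0w_0)^{-1}$, $\mathsf H=w_0\mathsf S$, and $\mathsf D_*=(w_0-\kappa rw)\mathsf S-\kappa t(1-r^2)$.

**Lemma A.1 (Subordination).** *For $h\ge1$,*
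$$
\varphi\{U_h(w)\mathsf H\}=(1+t^2)^2rs^{h-1}. \tag{7}
$$
*Moreover, $\mathsf D_*\perp\mathcal F_0$. If $r<1$, then $1,w,\mathsf H,w\mathsf H$ are linearly independent.*

*Proof.* We have $\mathsf S=(1+t^2)\sum_kt^kU_k(w_0)$. The recursion and (6) give (7), together with
$$
\varphi\{U_h(w)w\mathsf S\}=(1+t^2)(1+s^2)s^{h-1},\qquad h\ge1.
$$
Expression (7) is $\kappa r$ times this quantity, so $\varphi\{U_h(w)\mathsf D_*\}=0$ for $h\ge1$. The case $h=0$ follows from
$$
\varphi\{(w_0-\kappa rw)\mathsf S\}=t(1+t^2)(1-\kappa r^2)=\kappa t(1-r^2).
$$
If $r<1$, the word $\mathsf b$ has the nonzero coefficient $(1+t^2)^2\sqrt{1-r^2}$ in $\mathsf H$. Multiplication by a nonzero affine function of $\lambda$ is injective on $\mathcal F_{\mathsf b}$. Hence no nontrivial combination of $\mathsf H$ and $w\mathsf H$ lies in $\mathcal F_0$. ∎

**Proof of Theorem 4.2.** Put $B=JD_*$, which is bounded by Assumption 2(iii). In this proof, $P_j$ and $n_j$ refer to the candidate matrix $G$.

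The nonnegative numbers $\operatorname{rank}P_j-n_j$ sum to one. Hence $n_j\ge\frac12\operatorname{rank}P_j$, except for at most one projection, which has rank one. That projection contributes at most $\|B\|^2$ to the squared norm of (5). Applying Cauchy–Schwarz to the other terms gives
$$
\|\Pi_\infty B\|_F^2\le\|B\|^2+2\sum_j\|P_jBP_j\|_F^2 .
$$
Let $\zeta(\lambda)=(\lambda-\mathrm i)/(\lambda+\mathrm i)$, and define
$$
T_K=\frac1K\sum_{k=1}^K\zeta(G)^kB\,\zeta(G)^{-k}.
$$
Since $P_jT_KP_j=P_jBP_j$, we have $\sum_j\|P_jBP_j\|_F^2\le\|T_K\|_F^2$.

Fix $K$. Replacing $J,G,G_0$ by $I,W,W_0$ changes $T_K$ by a matrix of rank $o(n)$. This matrix is bounded, because $\zeta(G)$ and $\zeta(W)$ are unitary. Therefore
$$
n^{-1}\|T_K\|_F^2\to_p\Big\|\frac1K\sum_{k=1}^K\zeta(w)^k\mathsf D_*\zeta(w)^{-k}\Big\|_{\mathcal F}^2 .
$$
On each $\mathcal F_\omega$, the averaging acts as multiplication by $K^{-1}\sum_k\{\zeta(\lambda)/\zeta(\lambda')\}^k$. This function is bounded by one and tends to zero outside the diagonal, which is a null set. Since $\mathsf D_*\perp\mathcal F_0$, the right-hand side tends to zero as $K\to\infty$. Hence $\|\Pi_\infty B\|_F^2=o_p(n)$.

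For an orthonormal basis $(A_h)$ of $\mathcal A_q$, the variance bound behind (4) gives
$$
\hat Q_q(\theta)\le\bar Q\equiv\sum_h\{(A_hz)^\top u_*\}^2\le2\pi^2c_0^2\|\Pi_qJD_*\|_F^2+O_p(q+1), \tag{8}
$$
because $JD_*$ and $J(I-\rho_*G)S$ are bounded. This proves (i).

For (ii), let $\tilde H=W_0(I-\rho_0W_0)^{-1}$. The matrices $J,JG,JH,JGH$ differ from $I,W,\tilde H,W\tilde H$ by matrices of rank $o(n)$. Let $P$ project orthogonally off the column spaces of these four differences. For all coefficients,
$$
\|JD\|_F\ge\|P(\tilde H-\rho W\tilde H-aI-bW)\|_F .
$$
The Gram matrix of $P,PW,P\tilde H,PW\tilde H$, divided by $n$, converges to that of $1,w,\mathsf H,w\mathsf H$. The latter is positive definite by Lemma A.1. ∎

**The first-order correction.** For a monomial in $w$ and $w_0$, let $\varphi'$ be the weighted sum over noncrossing partitions with one block of size four and all other blocks of size two. A pair has weight $1$ if its letters agree and $r$ otherwise. A four-block containing $i$ letters $w$ has weight $\mu_i=\int k_\theta^ik_{\theta_0}^{4-i}\,dF$. We extend $\varphi'$ linearly, and to $\mathsf S$ through its Neumann series. It is used only when $\Delta=o(n)$, in which case $r=\int k_\theta k_{\theta_0}\,dF$.

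**Lemma A.2 (The surviving moment).** $\varphi'\{(U_3-sU_2)(w)\,\mathsf D_*\}=\kappa(1+t^2)\chi(\theta)$.

*Proof.* Both sides are analytic in $t\in(-1,1)$, so we may compute with formal power series. Put $\Sigma=\sum_kt^kU_k(w_0)$ and $f_h=\varphi'\{U_h(w)\Sigma\}$. We have $\rho_0\mathsf D_*=\kappa\{(1+s^2-sw)\Sigma-1\}$, and $\varphi'$ vanishes in degrees below four. By the recursion, the left-hand side is $(\kappa/\rho_0)\mathcal L(f)$, where
$$
\mathcal L(f)=s^2f_1-(2s+s^3)f_2+(1+2s^2)f_3-sf_4 .
$$
The characteristic polynomial of $\mathcal L$ is $(\lambda-s)^2(1-s\lambda)$. Hence $\mathcal L$ annihilates all sequences $(A+Bh)s^h$.

To evaluate $\varphi'$, mark the four letters of the large block and apply $\varphi$ to each of the four cyclic arcs between them. By the generating function, marking $j$ letters of $\Sigma$ in all ways yields $t^j\Sigma^{\otimes(j+1)}$. Marking $i$ letters of $U_h$ therefore yields the sum of $U_{h_0}\otimes\cdots\otimes U_{h_i}$ over $h_0+\dots+h_i=h-i$.

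We have $\varphi(\Sigma)=1$, $\varphi\{U_h(w)\}=0$ for $h\ge1$, and $\varphi\{U_h(w)\Sigma\}=s^h$. Also $(1-t^2)\Sigma^2=\partial_t(t\Sigma)$. For $1\le h\le4$, the terms with $i$ marks in $U_h(w)$ thus contribute to $f_h$
$$
\begin{cases}
\mu_0t^4(h+1)s^h/(1-t^2),& i=0,\\
\mu_it^{4-i}(h-i+1)_+\,s^{h-i},& i=1,2,3,\\
\mu_4\mathbb 1\{h=4\},& i=4.
\end{cases}
$$
The functional $\mathcal L$ annihilates the terms with $i\le2$. The other two give $t\mu_3-s\mu_4=t\chi(\theta)$. Finally, $t/\rho_0=1+t^2$. ∎

**Proof of Theorem 5.1.** In Design A, $G=W+\bar\lambda(I-J)$. We use the exact correlation $r_n$ in (3), which does not affect (8).

*Trace estimates.* Let $W^\circ=G-\mathbb EG=W+(\bar\lambda/n)I$, and define $W_0^\circ$ likewise. Then $\|W-W^\circ\|_F=O(1)$. Since $JG=JW$ and $S-(I-\rho_0W_0)^{-1}$ is bounded with rank at most one,
$$
\big\|JD_*-\{(W_0^\circ-\kappa rW^\circ)(I-\rho_0W_0^\circ)^{-1}-\kappa t(1-r^2)I\}\big\|_F=O_p(1).
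$$
Lemma B.1 below and Lemma A.1 now give, for each fixed polynomial $f$,
$$
\langle f(W),JD_*\rangle=O_p(n/\Delta+\sqrt n). \tag{9}
$$
If $\Delta=o(\sqrt n)$, they give more precisely
$$
\langle f(W),JD_*\rangle=(n/\Delta)\,[\varphi'\{f(w)\mathsf D_*\}+o_p(1)]. \tag{10}
$$

*Upper bound.* Let $\lambda$ be the largest eigenvalue of $G$, with unit eigenvector $e$. By Weyl's inequalities, $\lambda\to_p\infty$ and $G_\flat=G-\lambda ee^\top$ is bounded. Also, $G_\flat-W$ has rank at most two. For a polynomial $f$ of degree at most $q$, with coefficient norm $|f|$,
$$
Jf(G)=f(\lambda)Jee^\top+Jf(G_\flat)(I-ee^\top). \tag{11}
$$
The two terms are orthogonal. The first has rank at most one, so its inner product with $JD_*$ is at most its Frobenius norm times $\|JD_*\|$.

Uniformly in $f$, the second term is within $O_p(|f|)$ of $f(W)$ in Frobenius norm, and $\|f(W)\|_F\ge c\sqrt n|f|$ with high probability. By (9),
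$$
\|\Pi_qJD_*\|_F=O_p(1+\sqrt n/\Delta).
$$
Thus (8) gives $\bar Q=O_p(1+\nu_n^2)$. At $\theta_0$ we have $D_*=0$, so $\hat Q_q(\theta_0)=O_p(1)$.

*An instrument orthogonal to the regressors.* This step also applies at $\theta=\theta_0$. For $0\le h\le3$, let
$$
A_h=J(I-G/\lambda)U_h(G)\in\mathcal A_4(\theta).
$$
By (11), $A_h$ is bounded and is within $O_p(1)$ of $(I-W/\lambda)U_h(W)$ in Frobenius norm. Every candidate residual at $\theta$ differs from $u_*$ by a linear combination of
$$
Jx,\qquad JWx,\qquad c_0^{-1}JG(y-\beta_{10}x)=JWHx+c_0^{-1}JWS\varepsilon .
$$
The matrix $H-\tilde H$ has rank at most one and norm $O_p(\sqrt n)$, and $|c_0|\sqrt n\to\infty$. By (4) and (7), the cross-products of the four instruments $A_hz$ with these regressors, divided by $\pi n$, converge to
$$
\begin{pmatrix}1&0&*\\0&1&*\\0&0&C\\0&0&Cs\end{pmatrix},\qquad C=(1+t^2)^2(1+s^2)r>0 .
$$
Hence some combination $\hat A$ of the $A_h$, with weights converging in probability to $(0,0,-s,1)$, makes $\hat Az$ exactly orthogonal to all three regressors. It follows that
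$$
\hat Q_q(\theta)\ge\frac{\{(\hat Az)^\top u_*\}^2}{n\{1+s^2+o_p(1)\}}. \tag{12}
$$

*Part (i).* Here $\Delta=o(\sqrt n)$. By (4) and (10),
$$
(A_hz)^\top u_*=\pi c_0(n/\Delta)[\varphi'\{U_h(w)\mathsf D_*\}+o_p(1)]+O_p(\sqrt n).
$$
The last term is negligible because $\nu_n\to\infty$. Lemma A.2 and (12) yield
$$
\hat Q_q(\theta)\ge\pi^2\nu_n^2\{\kappa^3(1+t^2)\chi(\theta)^2-o_p(1)\}.
$$
The claim follows since $\kappa\ge1$.

*Part (ii).* Put $v=n^{-1/2}(U_3-tU_2)(W_0)z$. At $\theta_0$ we have $u_*=J\varepsilon$, so (12) gives
$$
\hat Q_q(\theta_0)^{1/2}\ge\tfrac12|v^\top\varepsilon|-o_p(1). \tag{13}
$$
At the false $\theta$, $\bar Q=O_p(1)$. Moreover, $\bar Q$ depends on $\eta$ only through the projection of $\eta$ on
$$
\mathcal S=\operatorname{span}\{S(I-\rho_*G)JG^hz:h\le q\}.
$$

We claim that $\operatorname{dist}(v,\mathcal S)\ge c>0$ with high probability. The bounded matrix $I-\rho_0W_0$ maps $\mathcal S$ into the span of $W^jz$ and $W^j\mathbf 1$, $j\le q+1$. It maps $v$ to $n^{-1/2}g(W_0)z$ for a polynomial $g$ whose limit is nonconstant.

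The vectors $W^j\mathbf 1$ span a $\mathcal G$-measurable space of bounded dimension. Projecting off this space changes $n^{-1/2}g(W_0)z$ and $n^{-1/2}W^jz$ by $o_p(1)$. By (4), their Gram matrix converges to that of $g(w_0),1,w,\dots,w^{q+1}$. This limit is nonsingular, because $r<1$ implies $g(w_0)\notin\mathcal F_0$. The claim follows.

Condition on $\mathcal G,z,x,\varepsilon'$ and on the projection of $\eta$ on $\mathcal S$. Then $\bar Q$ is fixed, while $v^\top\varepsilon$ is normal with variance at least $c^2\sigma^2$ on the event just described. Choose $K$ with $\liminf\Pr(\bar Q\le K^2)\ge1/2$. The conditional probability that $|v^\top\varepsilon|>2K+2$ is bounded away from zero. Together with (8) and (13), this proves (ii).

The final assertion follows from (i), and from (ii) along a subsequence on which $\nu_n$ is bounded. ∎

**Proof of Theorem 5.2.** The matrices $JH$ and $S$ are bounded. By (4), for $h=1,2$,
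$$
n^{-1}z^\top U_h(W)Jy=\pi n^{-1}\operatorname{tr}\{U_h(W)J(\beta_{10}I+c_0H)\}+O_p(n^{-1/2}).
$$
By Assumption 2 and (7), this equals $\pi c_0(1+t^2)^2r^ht^{h-1}+o_p(1)$. Under (i), therefore,
$$
\hat\gamma_2/\hat\gamma_1=\psi_n(\theta_0)+o_p(1),\qquad \hat\gamma_3/\hat\gamma_1=t\,r_n(\theta_1,\theta_0)+o_p(1).
$$
Lemma B.2 below gives both conclusions.

In Design A, $\operatorname{tr}(WJ)=O_p(\sqrt n)$. Lemma B.1 gives
$$
n^{-1}\operatorname{tr}(WJH)=(1+t^2)^2r_n(\theta,\theta_0)+O_p(\Delta^{-1}+n^{-1/2}).
$$
Thus $\hat\gamma_2/\hat\gamma_1-\psi_n(\theta_0)$ has the order stated in (ii). Lemma B.2 transfers this order to $\hat\theta-\theta_0$. ∎

## Appendix B. Verification of the Two Designs

We expand traces over closed walks. A *pattern* is a walk up to relabeling of its vertices.

### Independent distances

Take $W(\theta)=G(\theta)-\bar\lambda(\theta)(I-J)$ and $W^\circ=G-\mathbb EG$. Let $\varphi_n$ denote $\varphi$ computed with $r_n$ and the current value of $\rho_0$. The next lemma uses the method of Füredi and Komlós (1981). For a single adjacency matrix, the $1/\Delta$ correction was computed by Enriquez and Ménard (2016).

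**Lemma B.1 (Trace expansion).** *In Design A, $\|W^\circ\|\le2+o_p(1)$. For a fixed polynomial $f$ in two noncommuting variables,*
$$
T_n\equiv n^{-1}\operatorname{tr}\{f(W^\circ,W_0^\circ)(I-\rho_0W_0^\circ)^{-1}\}-\varphi_n(f\mathsf S)=O_p(1/\Delta).
$$
*If $\Delta=o(n)$, then $\Delta T_n\to_p\varphi'(f\mathsf S)$.*

*Proof.* Consider a product of $k\le2\log^2n$ matrices $W^\circ(\theta_i)$. Their off-diagonal entries are centered, have variance $1/n$, and are bounded by $K/\sqrt\Delta$ for some $K\ge1$. Only patterns that traverse every edge at least twice contribute to the expected normalized trace. A pattern with $v$ vertices and $e\ge v-1$ distinct edges contributes at most
$$
n^{v-1-e}(K/\sqrt\Delta)^{k-2e}\le(K/\sqrt\Delta)^j,\qquad j=k-2v+2 .
$$
The patterns with $j=0$ are doubled trees. They give the sum over noncrossing pairings, times $1+O(k^2/n)$. The value $j=1$ would require an odd closed walk on a tree, which is impossible. For $j\ge2$, there are at most $2^kk^{3j}$ patterns (Anderson, Guionnet, and Zeitouni, 2010, Lemma 2.1.23). The bias is therefore at most $C2^kk^6/\Delta$.

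Two walks contribute to the variance only if they share an edge and together traverse every edge at least twice. Splice them into a closed walk of length $2k$. This map is at most $k^2$-to-one on patterns. The spliced walk has $j\ge2$, since on a tree the shared edge is traversed at least four times. Each pair contributes at most $2n^{-1}(K/\sqrt\Delta)^j$. Hence the variance is at most $C4^kk^8/(n\Delta)$.

Taking an even $k$ near $\log^2n$ and applying Markov's inequality gives the norm bound. Now expand the inverse in its Neumann series. Since $2|\lim\rho_0|<1$, the terms beyond $\log^2n$ sum to $o_p(1/n)$. The errors in the other terms have total $L^2$ norm at most $C\Delta^{-1}\sum_k(2|\rho_0|)^k(k+1)^6$. This proves the bound on $T_n$.

Finally, let $k$ be fixed and $\Delta=o(n)$. The standard deviation and the patterns with $j\ge3$ contribute $o(1/\Delta)$. Patterns with $j=2$ that contain a cycle contribute $O(1/n)$. The remaining patterns with $j=2$ are trees with one edge traversed four times and all others twice. Grouping the steps by edge identifies them with the partitions that define $\varphi'$. The fourfold edge has weight $\{\mu_i+o(1)\}/\Delta$. The summable bound above lets us pass to the limit in the series. ∎

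**Proof of Proposition 4.1 for Design A.** Since $W-W^\circ=o(1)I$, the preceding proof gives Assumption 2(i) for any $M>2$, and the limits in (ii). The bounds on $r$ are in Lemma B.2. Choose $M>2$ with $M|\lim\rho_0|<1$. With high probability,
$$
I-\rho_0G_0\succeq\big[1-M|\rho_0|-\max\{0,\rho_0\bar\lambda(\theta_0)\}\big]I .
$$
Positive values of $\rho_0$ are $O(\Delta^{-1/2})$, so the bracket is bounded away from zero. Thus $S$ and $JGS=JWS$ are bounded. ∎

### Binary characteristics

Let $\ell=\lceil\gamma\rceil$ and $\tau=\tanh(\theta/\sqrt m)$. For $T\subseteq\{1,\dots,m\}$, put $\phi_T(\xi)=\prod_{a\in T}\xi_a$. Then
$$
e^{-\theta d_{ij}}\propto\prod_{a=1}^m(1+\tau\xi_{ia}\xi_{ja})=\sum_T\tau^{|T|}\phi_T(\xi_i)\phi_T(\xi_j).
$$
Let $e_\ell(u)=\sum_{j\ge\ell}u^j/j!$. We normalize $G_{ij}$ to be this sum divided by $\{n\,e_\ell(\theta^2)\}^{1/2}$.

Let $L(\theta)$ be the normalized matrix of the terms with $|T|<\ell$, including its diagonal, and put $W=G-L$. The matrix $L$ is a function of the distances, is positive semidefinite, and has rank $O(m^{\ell-1})=o(n)$. Its diagonal is a constant of order $(m^{\ell-1}/n)^{1/2}=o(1)$. It therefore suffices to study the zero-diagonal matrix $K$ with entries
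$$
K_\tau(\xi_i,\xi_j)=\sum_{|T|\ge\ell}\tau^{|T|}\phi_T(\xi_i)\phi_T(\xi_j).
$$

We use three published results.

- **Hypercontractivity** (O'Donnell, 2014, Chapter 9). For $p\ge2$, $\|\sum_Tf_T\phi_T\|_{L^p}^2\le\sum_T(p-1)^{|T|}f_T^2$.
- **Decoupling** (de la Peña and Montgomery-Smith, 1995). For Banach-valued kernels and an independent copy $(\xi_j')$, a universal $C$ satisfies
$$
\Pr\Big\{\Big\|\sum_{i\ne j}f_{ij}(\xi_i,\xi_j)\Big\|\ge u\Big\}\le C\Pr\Big\{C\Big\|\sum_{i\ne j}f_{ij}(\xi_i,\xi'_j)\Big\|\ge u\Big\}.
$$
- **Independent columns** (Tikhomirov, 2018, Theorem 3 of the arXiv version). Let an $n\times n$ matrix have i.i.d. centered isotropic columns whose unit linear forms have fourth moments at most $B$. For large $n$, its norm is at most $C(B)$ times its largest column norm with probability at least $1-4/n$.

**Proof of Proposition 4.1 for Design B.**

*Moments.* Regard a closed walk with $k$ steps and $v$ vertices as a connected multigraph with $k$ edges and even degrees. Expanding the kernels assigns a set $T$ with $|T|\ge\ell$ to each edge. The expectation is nonzero exactly when, for each coordinate, the edges whose sets contain it form a subgraph with even degrees. All terms are nonnegative.

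Decompose each such subgraph into cycles, allowing cycles of length two. Let $N_C$ be the number of coordinates that use the cycle $C$. Every edge is then covered at least $\ell$ times. With $\bar\theta=\max\Theta$, the terms with given $(N_C)$ sum to at most
$$
m^{-c}\prod_C\frac{\bar\theta^{|C|N_C}}{N_C!},\qquad c=\sum_CN_C\Big(\frac{|C|}2-1\Big).
$$
The products are summable over $(N_C)$. We claim that
$$
c\ge\ell(v-1-k/2). \tag{14}
$$
We argue by induction on $v$, the case $v=1$ being trivial.

- If no vertex has degree two, then $k\ge2v$ and the right-hand side is negative.
- If a vertex has degree two and a single neighbor, delete it and its two edges. Neither side changes.
- If a vertex has degree two and two neighbors, replace its two edges by one edge joining the neighbors. The right-hand side falls by $\ell/2$. The left-hand side falls by at least $\ell/2$, because at least $\ell$ cycles become shorter.

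This proves (14). The terms with a given $c$ therefore contribute
$$
O(n^{v-1-k/2}m^{-c})=O\{(n^{1/\ell}/m)^c\}
$$
to the expected normalized trace of a product of matrices $K/\sqrt n$. Since $\gamma<\ell$, only $c=0$ survives. In that case every edge has a parallel edge, so $v-1\le k/2$, with equality only for doubled trees.

On a doubled tree the expectation factors over the edges, and $\mathbb E[K_\tau K_{\tau'}]\to e_\ell(\theta\theta')$. This gives the limits in Assumption 2(ii) in expectation. Vertex-disjoint walks are independent. Two walks that share a vertex form a connected even multigraph, so (14) shows that the variance is $O(1/n)$.

*Norm.* By decoupling, it suffices to bound the matrix with columns $X_j=(K_\tau(\xi_i,\xi_j'))_{i\le n}$, since deleting a diagonal at most doubles the norm. Given $(\xi_i)$, these columns are i.i.d. and centered. Hypercontractivity gives
$$
\|a^\top X_j\|_{L^4}^2\le a^\top\Gamma a,\qquad \Gamma_{ii'}=K_{3\tau^2}(\xi_i,\xi_{i'}).
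$$
The diagonal of $\Gamma$ is at most $e^{3\bar\theta^2}$. Let $\Gamma^\circ$ be its off-diagonal part. Nonnegativity of the walk expansion gives, for large $m$,
$$
\mathbb E\operatorname{tr}(\Gamma^\circ)^{2j}\le(3\tau)^{2j\ell}\,\mathbb E\operatorname{tr}K^{2j}\le C_j\,n\,(n/m^\ell)^j .
$$
This tends to zero for a large fixed $j$. Thus $\|\Gamma\|\le B_0\equiv e^{3\bar\theta^2}+1$ with high probability.

On this event, add to each column an independent Gaussian vector with covariance $B_0I-\operatorname{Cov}(X_j)$. The added matrix has norm at most $3\sqrt{B_0n}$ with high probability. The new columns, divided by $\sqrt{B_0}$, satisfy Tikhomirov's conditions.

Given $\xi_j'$, the quantity $\|X_j\|^2$ is a sum of $n$ i.i.d. terms, whose fourth moments are bounded by hypercontractivity. Hence $\Pr(\|X_j\|^2>Cn)=O(n^{-2})$, and all column norms are at most $C\sqrt n$ with high probability. It follows that $\|K\|\le C\sqrt n$ with high probability. This gives Assumption 2(i) and defines $M$.

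*The multiplier.* Since $\rho_0<0$ and $L(\theta_0)\succeq0$, we have $I-\rho_0G_0\succeq(1-M|\rho_0|)I$ with high probability. Thus $S$ is bounded, and so is
$$
L(\theta_0)S=(S-I)/\rho_0-W_0S.
$$
Write $L(\theta)=\Phi\Omega_\theta\Phi^\top$, where $\Phi=(\phi_T(\xi_i))_{i,\,|T|<\ell}$ and $\Omega_\theta$ is diagonal. The rows of $\Phi$ are isotropic, with squared norm $O(m^{\ell-1})=o(n/\log n)$. By the matrix Chernoff inequality (Tropp, 2012), the singular values of $\Phi/\sqrt n$ lie in $[1/2,2]$ with high probability. Therefore the factor in braces in
$$
L(\theta)=\{\Phi\Omega_\theta\Omega_{\theta_0}^{-1}(\Phi^\top\Phi)^{-1}\Phi^\top\}L(\theta_0)
$$
is bounded. Hence $G(\theta)S=WS+L(\theta)S$ is bounded. The bounds on $r$ follow from the next lemma. ∎

### The correlation function

**Lemma B.2 (Monotone correlation ratio).** *In both designs, $r_n$ converges uniformly to a continuous function $r$, with $0<r<1$ off the diagonal. There is $c>0$ such that, for large $n$,*
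$$
\psi_n(\theta')-\psi_n(\theta)\ge c(\theta'-\theta)\qquad\text{for all }\theta<\theta'\text{ in }\Theta.
$$

*Proof.* The function $r_n$ is the correlation associated with a covariance kernel $C_n$. In Design A, with $p=\Delta/n$,
$$
C_n(\theta,\theta')=\theta\theta'\int_0^\infty\!\!\int_0^\infty e^{-\theta a-\theta'b}F(a\wedge b)\{1-pF(a\vee b)\}\,da\,db .
$$
This follows from $e^{-\theta d}=\theta\int_0^\infty e^{-\theta a}\mathbb 1\{d\le a\}\,da$. In Design B, $C_n(\theta,\theta')=\sum_{j\ge\ell}\binom mj(\tau\tau')^j$. Both kernels converge uniformly to positive continuous limits.

Apply the Cauchy–Binet formula (Karlin, 1968) to
$$
C_n(\theta_1,\theta)C_n(\theta_2,\theta')-C_n(\theta_2,\theta)C_n(\theta_1,\theta').
$$
In Design B every term is nonnegative, and the pair of degrees $(\ell,\ell+1)$ contributes at least $c(\theta'-\theta)$.

In Design A the two exponential minors have the same sign. The middle kernel is a nondecreasing function of $a\wedge b$ times a nonincreasing function of $a\vee b$, so its ordered $2\times2$ minors are nonnegative. They are bounded below, uniformly in $p$, when $F$ lies in $[1/5,2/5]$ at the two smaller arguments and in $[3/5,4/5]$ at the two larger ones. This region contributes at least $c(\theta'-\theta)$.

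Dividing by $C_n(\theta_1,\theta)C_n(\theta_1,\theta')$ gives the bound on $\psi_n$. Taking $(\theta_1,\theta_2)=(\theta,\theta')$ gives $r<1$. ∎
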